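# A Sharp Amplitude Threshold for Multistability in Unimodal Seizure Models with Zero-Mean Pulsatile Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bistable models of epilepsy, a stable equilibrium stands for normal activity and a stable limit cycle stands for a seizure. Fast pulsatile feedback is known to enlarge the healthy basin while keeping this structure. This paper determines how far the structure survives when the timing of the pulses is unrestricted. For analytic, rotationally symmetric models whose normalized growth rate is unimodal, we prove that there is a critical amplitude, possibly infinite, with the following property. Below it, no periodic gain produces more than one stable seizure oscillation. Above it, zero-mean pulse trains of fixed amplitude and unrestricted period produce any number of them. Their period maps approximate every continuous nondecreasing self-map of any compact interval of sustainable amplitudes. The critical amplitude is infinite for the cubic–quintic model with linear feedback. It becomes finite under arbitrarily weak saturation of the population or of the stimulator, in two specific forms for which we compute it exactly.

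## I. Introduction

Electrical stimulation for epilepsy is delivered as trains of pulses, and models are used to predict how a waveform changes susceptibility to seizures. A common model has two attractors, a resting state and a seizure-like oscillation [1]. Resilience is then measured by the basin of attraction of the resting state [2].

Zhao and Qin [3] proved that pulsatile gains of small period, including zero-mean ones, enlarge this basin at stimulation onset. Their analysis shows that the averaged system remains bistable and follows the unstable periodic solution between its attractors. The resulting design rule uses the largest available amplitude. We ask how far this two-attractor description extends to other waveforms, periods and nonlinearities, and what replaces it when it fails.

**Related work.** Charge-balanced control of linear systems is studied in [4]. For scalar periodic equations, a strictly convex nonlinearity allows at most two periodic solutions [5]. A cubic one with nonvanishing leading coefficient allows at most three [6], which covers the radial dynamics in [3]. No bound exists when the coefficients may vary freely in time [6], [7].

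Less is known when the nonlinearity is fixed and only the input varies. Malta, Saldanha and Tomei [8] gave a criterion for the forced equation to be a global fold under unrestricted forcing, and found numerically a quartic example with six periodic solutions. Berkolaiko and Grinfeld [9] showed that similar bistable equations can have different numbers of stable responses to periodic forcing.

The closest work in method is by Asaoka, Shinohara and Turaev [10]. They proved universal dynamics for generic semigroups of interval maps in an open class defined partly by sign conditions on second and Schwarzian derivatives along heteroclinic orbits. We use their two invariants and their idea of cancelling derivatives by composition. Their argument perturbs the maps, whereas here the model is fixed and only a bounded zero-mean gain may vary.

**Contribution.** For the class of models in Assumption 1, we prove three results.

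1. If some periodic gain of amplitude below $k$ creates three periodic amplitude profiles, then zero-mean trains with values in $\{-k,0,k\}$ create arbitrarily many stable ones. Their positions and the boundary of the healthy basin can be prescribed to any accuracy within the sustainable range (Theorem 1, Corollary 1).
2. We characterize when the critical amplitude is finite and, under additional hypotheses, identify it with a resonance between two rates (Theorem 2).
3. We compute it for two saturating versions of the model in [3] (Theorem 3).

## II. Problem Formulation

Let $z=x+iy$ and $\rho=|z|^2$. We consider

$$
\dot z=\bigl(i\omega+h(\rho)\bigr)z+u,\qquad u=-K(t)\,s(\rho)\,z, \tag{1}
$$

where the real gain $K$ is bounded and measurable, and $s$ describes saturation of the stimulator. The model in [3] has $s\equiv1$ and $h=h_0$, where

$$
h_0(\rho)=\sigma+2ab\rho-b\rho^2,\qquad a,b>0,\quad -a^2b<\sigma<0 .
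$$

The amplitude satisfies $\dot\rho=2\rho(h-Ks)$. In the coordinate $\xi=\int_1^\rho dr/(2r\,s(r))$, this becomes

$$
\dot\xi=H(\xi)-K(t),\qquad H(\xi):=h(\rho)/s(\rho). \tag{2}
$$

We call $H$ the normalized growth rate.

**Assumption 1 (Unimodal bistability).** The functions $h,s$ are real analytic on $[0,\infty)$, with $0<s\le1$, $s(0)=1$ and $h(0)=\sigma<0$. There are $\xi_-<\xi_0<\xi_+$ such that $H(\xi_\pm)=0$, $H'>0$ on $(-\infty,\xi_0)$, and $H'<0$ on $(\xi_0,\infty)$.

This assumption is in force throughout. The coordinate $\xi$ ranges over $\mathbb R$, and the healthy equilibrium lies at $\xi=-\infty$, where $H\to\sigma$ and $H'\to0$. Write $H_{\max}=H(\xi_0)$.

Since $H$ is bounded above, and bounded on left half-lines, solutions of (2) exist for all positive times. A gain on $[0,T]$ therefore defines a map $\Phi:\xi(0)\mapsto\xi(T)$. It is analytic, satisfies $\Phi'>0$, and tends to $-\infty$ at $-\infty$. For a $T$-periodic gain, $\Phi$ is the *period map*.

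**Definition 1 (Cycles and critical amplitude).** A *cycle* of a $T$-periodic gain is a $T$-periodic solution of (2). It is *stable* if the corresponding fixed point of $\Phi$ is asymptotically stable. The *critical amplitude* is

$$
k_*:=\inf\{\|K\|_\infty:\ K\text{ is periodic and has at least three cycles}\},
$$

with $\inf\emptyset=\infty$. All periods and all means are allowed in this infimum.

A stable cycle represents an attracting seizure oscillation of (1). Two stable cycles have a third cycle between them, so gains with $\|K\|_\infty<k_*$ have at most one stable cycle.

A *zero-mean pulse train of amplitude $k$* is a periodic gain with values in $\{-k,0,k\}$, finitely many switches per period, and zero integral over a period. For $k>H_{\max}$, the *sustainable range* is the open interval

$$
\mathcal D_k:=\{\xi:H(\xi)>-k\}.
$$

It consists of the states that a constant gain of magnitude below $k$ can hold fixed.

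**Objective:** We aim to locate $k_*$ and to describe what zero-mean pulse trains can do above it.

## III. Pulsatile Feedback Above the Critical Amplitude

The definition of $k_*$ guarantees only three cycles, for some gain of arbitrary shape and mean. The next theorem shows that much more follows.

**Theorem 1 (Arbitrary amplitude dynamics).** *Under Assumption 1, $k_*\ge H_{\max}$. Let $k_*<k<\infty$, and let $J\subset\mathcal D_k$ be a compact interval. There is $Q<\infty$ with the following property. For every continuous nondecreasing $g:J\to(-\infty,\max J]$ and every $\eta>0$, some zero-mean pulse train $K$ of amplitude $k$ satisfies*

$$
\max_J|\Phi-g|<\eta,\qquad \sup_{t\ge0}\Bigl|\int_0^tK\Bigr|\le Q .
$$

Thus neither the amplitude nor the accumulated gain has to grow with the complexity of the target.

**Corollary 1 (Prescribed basin and seizure attractors).** *Let $k_*<k<\infty$, $\eta>0$, and let $\beta<\alpha_1<\dots<\alpha_N$ lie in $\mathcal D_k$. There is a zero-mean pulse train of amplitude $k$ such that, at $t=0$ and in the coordinate $\xi$:*

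*(i) the basin of the origin is a disc with boundary within $\eta$ of $\beta$;*

*(ii) there are $N$ distinct stable cycles, the $i$th within $\eta$ of $\alpha_i$.*

Taking $\beta>\xi_-$ and $\eta$ small gives a train that enlarges the healthy basin and, at the same time, creates $N$ seizure attractors.

**Remark 1.** The period and the number of pulses depend on the target and may be very large, so there is no conflict with the small-period results of [3]. As in [3], zero mean refers to the gain and not to the input $u$. We make no claim at $k=k_*$.

### A. Proof of Theorem 1

**Lemma 1 (Location of cycles).** *We have $k_*\ge H_{\max}$. If $k>H_{\max}$ and $\|K\|_\infty<k$, solutions pass through points outside $\mathcal D_k$ only downward. In particular, all cycles lie in $\mathcal D_k$.*

*Proof.* If $\|K\|_\infty<H_{\max}$, then $\dot\xi$ is bounded below by a positive constant near $\xi_0$, so no cycle meets $\xi_0$. The difference of two distinct solutions on the same side of $\xi_0$ is strictly monotone. Hence each side contains at most one cycle. For the second claim, $\dot\xi$ is bounded above by a negative constant near any point where $H\le-k$. ∎

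Fix $k>H_{\max}$, and call a gain *admissible* if $\|K\|_\infty<k$. Any sufficiently slow path in a compact part of $\mathcal D_k$ is a solution for the admissible gain $K=H(\xi)-\dot\xi$. We can therefore *steer* between any two points of $\mathcal D_k$ and *rest* at any of them.

For a map $f$ with $f'>0$, let

$$
N_1f=f''/f',\qquad N_2f=(N_1f)'-\tfrac12(N_1f)^2 .
$$

Here $N_2f$ is the Schwarzian derivative. Along a solution, put $M(t)=\exp\int_0^tH'(\xi)$, so that $\Phi'=M(T)$. The chain rule and differentiation with respect to the initial state give, for $j=1,2$,

$$
N_j(f\circ g)=N_jg+(g')^j\,(N_jf)\circ g,\qquad N_j\Phi=\int_0^TH^{(j+1)}(\xi)\,M^j\,dt. \tag{3}
$$

A *$k$-connection* is a solution on $\mathbb R$, under an admissible gain, that rests at a point $p<\xi_0$ for all large negative times and at a point $q>\xi_0$ for all large positive times. Necessarily $p,q\in\mathcal D_k$, and by Lemma 1 the whole connection lies in $\mathcal D_k$. Define

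$$
I_0=\frac{H(p)}{H'(p)}-\frac{H(q)}{H'(q)},\qquad I_j=\int_{\mathbb R}H^{(j+1)}(\xi)\,M^j\,dt\quad(j=1,2).
$$

The integrals converge because $H'(p)>0>H'(q)$. Their signs do not depend on the time origin.

One family can be evaluated explicitly. Suppose the solution leaves $p$ at $t=0$ and travels to $q$ under the constant gain $-\kappa$, where $0<\kappa<k$ and $\kappa+H>0$ on $[p,q]$. During the passage, $M=(\kappa+H(\xi))/(\kappa+H(p))$. Integration yields

$$
\bigl(\kappa+H(p)\bigr)I_1=Z_\kappa(p)-Z_\kappa(q),\qquad Z_\kappa:=R\,(\kappa+H)-H',\quad R:=\frac{H''}{H'}. \tag{4}
$$

The next lemma builds a coordinate in which all admissible period maps are concave. The construction resembles the available storage of dissipativity theory [11].

**Lemma 2 (A common concave coordinate).** *If every $k$-connection has $I_1\le0$, then $k_*\ge k$.*

*Proof.* For $\xi\in\mathcal D_k$, let $\Gamma(\xi)$ be the supremum of $\int_0^\infty H''M\,dt$ over admissible solutions that start at $\xi$ and eventually rest to the right of $\xi_0$. Steering to $\xi_+$ shows that $\Gamma$ is locally bounded below. Any such solution can be preceded by a rest at $\xi_-$ and a steering to $\xi$, which gives a connection. The hypothesis therefore shows that $\Gamma$ is locally bounded above.

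Concatenating gains gives

$$
N_1\Phi(\xi)+\Phi'(\xi)\,\Gamma(\Phi(\xi))\le\Gamma(\xi) \tag{5}
$$

for every admissible gain, whenever $\xi,\Phi(\xi)\in\mathcal D_k$. In a compact interval, steering from $\xi$ to $\xi'$ takes time $O(|\xi-\xi'|)$. Applying (5) in both directions shows that $\Gamma$ is locally Lipschitz. Hence there is $\chi\in C^2(\mathcal D_k)$ with $\chi'>0$ and $N_1\chi=\Gamma$.

Suppose an admissible period map has fixed points $\xi_1<\xi_2<\xi_3$. They lie in $\mathcal D_k$, and $\Phi$ preserves $[\xi_1,\xi_3]$. By (3) and (5), $\chi\circ\Phi\circ\chi^{-1}$ is concave on $\chi([\xi_1,\xi_3])$. It fixes both endpoints and an interior point, so it is the identity. By analyticity, $\Phi$ is the identity on $\mathbb R$. But a solution starting far enough to the left stays below $\xi_0$ for one period, so $\Phi'>1$ there. This is a contradiction. ∎

We next show that one positive value of $I_1$ forces all the other signs.

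**Lemma 3 (Both signs of each invariant).** *Suppose some $k$-connection has $I_1>0$. Then each of $I_0,I_1,I_2$ takes both signs on $k$-connections.*

*Proof.* For $I_0$, take $q=\xi_+$ and $p$ slightly on either side of $\xi_-$. For $I_1<0$, use (4) with $p=\xi_-$ and $q=\xi_+$. As $\kappa\downarrow0$, its right side tends to $H'(\xi_+)-H'(\xi_-)<0$. It remains to treat $I_2$.

*Step 1: Linearizing coordinates.* For $e\ne\xi_0$, let $U_e$ be the largest open interval containing $e$ and no other zero of $H-H(e)$. On $U_e$, set

$$
\psi_e(\xi)=(\xi-e)\exp\int_e^\xi\Bigl(\frac{H'(e)}{H(r)-H(e)}-\frac1{r-e}\Bigr)dr .
$$

This function is analytic, with $\psi_e'>0$ and $\psi_e'(e)=1$. The flow $\varphi_t$ of the constant gain $H(e)$ satisfies

$$
\psi_e\circ\varphi_t=\exp(H'(e)t)\,\psi_e. \tag{6}
$$

For $p<\xi_0$, the interval $U_p$ is unbounded on the left, and forward completeness with (6) gives $\psi_p(U_p)=\mathbb R$. For $q>\xi_0$, we have $U_q=(q',\infty)$ with $q'\ge-\infty$. The backward flow on $(q',q)$ is complete because $H$ is bounded there, so $\psi_q\to-\infty$ at $q'$.

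Apply (3) to (6), and let $t\to-\infty$ or $t\to+\infty$. Along the respective constant-gain flows, this gives

$$
N_j\psi_p=-\int_{-\infty}^0H^{(j+1)}M^jdt,\qquad N_j\psi_q=\int_0^\infty H^{(j+1)}M^jdt. \tag{7}
$$

*Step 2: The transition map.* Take a connection with $I_1>0$ that rests at $p$ for $t\le0$ and at $q$ for $t\ge T$. Let $\Phi$ be the map of its gain on $[0,T]$, and put

$$
\Theta=\psi_q\circ\Phi\circ\psi_p^{-1}.
$$

By Step 1, the domain of $\Theta$ is $(w_0,\infty)$ with $-\infty\le w_0<0$, and $\Theta(w)\to-\infty$ as $w\downarrow w_0$.

Under the same gain, the solution $\xi_w$ with $\xi_w(0)=\psi_p^{-1}(w)$ tends to $p$ and $q$ as $t\to-\infty$ and $t\to+\infty$. By (3) and (7),

$$
\int_{\mathbb R}H^{(j+1)}(\xi_w)M^jdt=\psi_p'(\xi_w(0))^j\,N_j\Theta(w). \tag{8}
$$

Keep $\xi_w$ on $[-n,n]$, and replace its tails by a steering from $p$ and a steering to $q$, with rests beyond. For large $n$ this is a $k$-connection. Its tails stay near $p$ and $q$, where $|H'|$ is bounded away from zero. They therefore contribute $O(M(-n)^j+M(n)^j)$, which tends to zero. Hence every nonzero sign of $N_2\Theta$ is the sign of $I_2$ for some connection.

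*Step 3: The Schwarzian changes sign.* Let $W=(\Theta')^{-1/2}>0$. Then

$$
W'=-\tfrac12W\,N_1\Theta,\qquad W''=-\tfrac12W\,N_2\Theta,
$$

and (8) gives $W'(0)<0$.

If $N_2\Theta\ge0$ on $[0,\infty)$, then $W$ is concave there and eventually negative, which is impossible.

If $N_2\Theta\le0$ on $(w_0,0]$, then convexity gives $W(w)\ge W(0)+|W'(0)||w|$ there. Hence $\int_{w_0}^0\Theta'=\int_{w_0}^0W^{-2}<\infty$, contradicting $\Theta\to-\infty$ at $w_0$.

So $N_2\Theta$ takes both signs. ∎

A *neutral loop* is an admissible gain on a finite interval $[0,T]$ with $\Phi(\xi_+)=\xi_+$ and $\Phi'(\xi_+)=1$. Let $\mathcal V\subset\mathbb R^3$ be the set of vectors

$$
\Bigl(\int_0^TK,\ N_1\Phi(\xi_+),\ N_2\Phi(\xi_+)\Bigr)
$$

of neutral loops.

**Lemma 4 (Neutral loops with prescribed data).** *If some $k$-connection has $I_1>0$, then $\mathcal V=\mathbb R^3$.*

*Proof.* By (3), $\mathcal V$ is closed under addition. Take any connection, with its motion confined to $[0,T]$ and with $m_2=M(T)$. Fix steerings from $\xi_+$ to $p$ and from $q$ to $\xi_+$, with multipliers $m_1$ and $m_3$. For large $\tau$, concatenate:

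1. the steering to $p$;
2. a rest of duration $\tau/H'(p)$;
3. the connection on $[0,T]$;
4. a rest of duration $(\tau+\log(m_1m_2m_3))/|H'(q)|$;
5. the steering to $\xi_+$.

The result is a neutral loop. Along a closed trajectory, $\int K=\int H(\xi)$. Together with (3), this shows that the vector of the loop is

$$
\gamma(\tau)=\gamma_0+\bigl(I_0\tau,\ m_1I_1e^{\tau},\ m_1^2I_2e^{2\tau}\bigr),
$$

where $\gamma_0$ does not depend on $\tau$.

Let $\ell=(\ell_0,\ell_1,\ell_2)\ne0$, and let $j$ be the largest index with $\ell_j\ne0$. Lemma 3 supplies a connection with $\ell_jI_j<0$. For its curve, $\ell\cdot\gamma(\tau)\to-\infty$. This has two consequences.

First, $\mathcal V$ lies in no closed half-space, so its nonnegative linear combinations fill $\mathbb R^3$. Finitely many of its elements suffice, since it is enough to generate the six signed coordinate vectors. Rounding coefficients down shows that every point of $\mathbb R^3$ is within a fixed distance $C$ of $\mathcal V\cup\{0\}$.

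Second, no $\ell\ne0$ annihilates all tangent vectors of these curves, so three of these tangent vectors are independent. The inverse function theorem, applied to $\gamma_1(\tau_1)+\gamma_2(\tau_2)+\gamma_3(\tau_3)$, shows that $\mathcal V$ contains a ball $B(\nu_0,r)$. It then contains $B(n\nu_0,nr)$ for every integer $n\ge1$.

Given $\nu\in\mathbb R^3$, choose $n$ with $nr>C$, and choose $\nu'\in\mathcal V\cup\{0\}$ within $C$ of $\nu-n\nu_0$. Then $\nu-\nu'\in B(n\nu_0,nr)$, so $\nu\in\mathcal V$. ∎

Fix four neutral loops with vectors $(0,\pm2,0)$ and $(0,0,\pm6)$. Each has zero integral, and their maps satisfy

$$
\Phi(\xi_++w)-\xi_+=w\pm w^m+O(w^{m+1}),\qquad m=2,3. \tag{9}
$$

We use them to move several states at once, as in ensemble control [12]. Let $\mathcal W=\{w\in\mathbb R^n:w_1<\dots<w_n<0\}$.

**Lemma 5 (Simultaneous steering at small scales).** *Let $w,w'\in\mathcal W$, and let $w^\delta\to w$ as $\delta\downarrow0$. There are concatenations of the four loops whose maps $\Psi_\delta$ satisfy*

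$$
\Psi_\delta(\xi_++\delta w_i^\delta)=\xi_++\delta\bigl(w_i'+o(1)\bigr),\qquad i=1,\dots,n .
$$

*Proof.* The fields $X_m(w)=(w_1^m,\dots,w_n^m)$ satisfy $[X_2,X_m]=(m-2)X_{m+1}$. The Lie algebra generated by $X_2,X_3$ thus contains $X_2,\dots,X_{n+1}$. These are independent on $\mathcal W$ by the Vandermonde determinant.

The Chow–Rashevskii theorem [13, Ch. 5] states that if a family of smooth fields and their brackets spans every tangent space of a connected manifold, then any two points are joined by finitely many forward or backward integral curves of the family. Hence $w$ is joined to $w'$ by finitely many arcs of $\pm X_2,\pm X_3$.

After rescaling by $\delta$, the map (9) becomes $w\mapsto w\pm\delta^{m-1}w^m+O(\delta^m)$, uniformly on bounded sets. This is an Euler step of size $\delta^{m-1}$ with error $O(\delta^m)$. By the discrete Gronwall inequality, $\lfloor t\delta^{1-m}\rfloor$ repetitions follow an arc of duration $t$ with error tending to zero, provided that the initial error does. Apply this to each arc in turn. ∎

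*Proof of Theorem 1:* Lemma 1 gives $k_*\ge H_{\max}$. Since $k>k_*$, Lemma 2 provides a $k$-connection with $I_1>0$. The rest of the proof uses only $k>H_{\max}$ and the existence of this connection.

We first fix three admissible gains, which depend on $J$ but not on $g$ or $\eta$.

- *Entry.* Steer $\min J$ to $\xi_+$, which sends $J$ into $[\xi_+,\infty)$. Pause with $K=0$, and then steer $\xi_+$ to $\xi_0$. If the pause is long enough, the resulting map satisfies $\Phi_{\rm in}(J)\subset(\xi_-,\xi_+)$.
- *Exit.* Steer $\xi_-$ to a point of $\mathcal D_k$ above $\max J$. The resulting map satisfies $\Phi_{\rm out}((-\infty,\xi_-))\supset(-\infty,\max J]$.
- *Bridge.* Apply a neutral loop, and then steer $\xi_+$ to $\xi_-$. By Lemma 4, the loop can be chosen so that the integrals of the entry, exit and bridge gains sum to zero. Let $\mu>0$ be the derivative of the bridge map at $\xi_+$.

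Choose a grid $\xi_1<\dots<\xi_n$ of $J$, including its endpoints, such that $g$ increases by less than $\eta/3$ between neighbors. Choose targets $\xi_1'<\dots<\xi_n'\le\max J$ with $|\xi_i'-g(\xi_i)|<\eta/3$. The vectors with components

$$
w_i=\psi_{\xi_+}\bigl(\Phi_{\rm in}(\xi_i)\bigr),\qquad w_i'=\mu^{-1}\psi_{\xi_-}\bigl(\Phi_{\rm out}^{-1}(\xi_i')\bigr)
$$

belong to $\mathcal W$. Apply the following gains in order:

1. the entry;
2. a pause of duration $\log(1/\delta)/|H'(\xi_+)|$;
3. the concatenation from Lemma 5;
4. the bridge;
5. a pause of duration $\log(1/\delta)/H'(\xi_-)$;
6. the exit.

By (6), the $i$th state is $\xi_++\delta(w_i+o(1))$ after the first pause. It is $\xi_-+\delta(\mu w_i'+o(1))$ after the bridge. The second pause takes it to $\psi_{\xi_-}^{-1}(\mu w_i')+o(1)$, and the exit takes it to $\xi_i'+o(1)$. Fix $\delta$ so that all these final errors are below $\eta/3$.

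The whole gain has zero integral. Its running integral $G(t)=\int_0^tK$ is bounded independently of $g$ and $\eta$, because each of the four repeated loops has zero integral.

To obtain a pulse train, divide the time interval into short cells. On each cell, replace the gain by one pulse of height $\pm k$ with the same integral, followed by zero. The total integral remains zero, and the running integrals converge uniformly to $G$ as the cells shrink. The variable $\zeta=\xi+G$ obeys

$$
\dot\zeta=H(\zeta-G(t)), \tag{10}
$$

so the final states converge too. For fine cells, the bound on $|G|$ grows by at most one, and $|\Phi(\xi_i)-g(\xi_i)|<2\eta/3$ for all $i$. Monotonicity of $\Phi$ and $g$ gives $|\Phi-g|<\eta$ on $J$. Repeat this gain periodically. ∎

*Proof of Corollary 1:* Decrease $\eta$ so that the closed $\eta$-neighborhoods of $\beta,\alpha_1,\dots,\alpha_N$ are disjoint and lie in $\mathcal D_k$. Take $J=[\beta-\eta,\alpha_N+\eta]$ and the corresponding $Q$. Apply Theorem 1 to a function $g$ with

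$$
g(\beta-\eta)<\xi_--Q-\eta,\qquad g(\beta+\eta)=\alpha_1,\qquad g=\alpha_i\ \text{ on }[\alpha_i-\eta,\alpha_i+\eta].
$$

The analytic function $\Phi(\xi)-\xi$ is positive at $\alpha_i-\eta$ and negative at $\alpha_i+\eta$. It therefore has an isolated zero in between where its sign changes from positive to negative. Since $\Phi$ is increasing, this fixed point is asymptotically stable.

If $\xi(0)<\xi_--Q$, then (10) gives $\dot\zeta\le H(\xi(0)+Q)<0$ for all $t\ge0$, so $z\to0$. The state $\beta-\eta$ enters this region after one period. On the other hand, $\Phi(\beta+\eta)>\beta+\eta$, so $\beta+\eta$ is outside the basin. Order preservation proves (i). ∎

## IV. Location of the Critical Amplitude

We now express $k_*$ in terms of $H$. Recall that $R=H''/H'$.

**Theorem 2 (Critical amplitude).** *Under Assumption 1, the following hold.*

*(i) $k_*=\infty$ if and only if $H''\le cH'$ on $\mathbb R$ for some constant $c$. In particular, $k_*<\infty$ whenever $H$ is bounded.*

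*(ii) Suppose that $R$ is strictly decreasing on each of $(-\infty,\xi_0)$ and $(\xi_0,\infty)$, that $R(-\infty)=2$, and that*

$$
H'(\xi_*)=2\bigl(H(\xi_*)-\sigma\bigr) \tag{11}
$$

*has a solution $\xi_*$. Then this solution is unique, and*

$$
k_*=\max\{H_{\max},\,-H(\xi_*)\}.
$$

Equation (11) is a resonance condition. Put $k_0=-H(\xi_*)$. Under the constant gain $-k_0$, the variable $\rho$ leaves the origin at rate $2(k_0+\sigma)$ and approaches the outer cycle at rate $|H'(\xi_*)|$. Equation (11) says that these two rates agree.

**Remark 2.** The criterion in (i) is a counterpart, for the present class, of the global-fold criterion for unrestricted forcing in [8]. Part (ii) gives the exact answer under an amplitude bound, and Theorem 1 describes what happens beyond it.

### A. Proof of Theorem 2

For $k>H_{\max}$, Section III gives two implications. If some $k$-connection has $I_1>0$, then the construction in Corollary 1 applies and $k_*\le k$. If none does, then $k_*\ge k$ by Lemma 2.

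**Lemma 6 (Lower bound on the critical amplitude).** *Let $k>H_{\max}$. If $c\in C^1(\mathcal D_k)$ satisfies $H''\le cH'+c'(H-K)$ for every number $K\in(-k,k)$, then $k_*\ge k$.*

*Proof.* Along a $k$-connection, $H''M\le\frac d{dt}(c(\xi)M)$, and $c(\xi)M$ tends to zero at both ends. Hence $I_1\le0$. ∎

*Proof of Theorem 2:* (i) If the constant $c$ exists, Lemma 6 applies for every $k>H_{\max}$.

Suppose it does not exist. Then there are $p<\xi_0<q$ with $R(p)>R(q)$, since otherwise any $c$ between $\sup_{\xi<\xi_0}R$ and $\inf_{\xi>\xi_0}R$ would work. For large $\kappa$ and $k>\kappa$, (4) gives $I_1>0$. So $k_*<\infty$.

Finally, $H''\le cH'$ means that $e^{-c\xi}H'$ is nonincreasing. If $c\le0$, then $H'\ge H'(\xi_-)>0$ on $(-\infty,\xi_-]$. If $c>0$, then $H'\le H'(\xi_+)<0$ on $[\xi_+,\infty)$. Neither is possible for bounded $H$.

(ii) Let $E=H'-2(H-\sigma)$, so that $E(-\infty)=0$ and $E'=H'(R-2)$ away from $\xi_0$. Then $E<0$ on $(-\infty,\xi_0]$. Before its first zero $\xi_*>\xi_0$, the function $E$ must increase somewhere to the right of $\xi_0$. Thus $R<2$ and $E'>0$ on $[\xi_*,\infty)$, which proves uniqueness.

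Let $k_0=-H(\xi_*)$. By (11), $H'(\xi_*)=-2(k_0+\sigma)$, so $k_0>|\sigma|$ and

$$
Z_\kappa(-\infty)=2(\kappa+\sigma),\qquad Z_\kappa(\xi_*)=R(\xi_*)(\kappa-k_0)+2(k_0+\sigma). \tag{12}
$$

For the upper bound, let $k>\max\{H_{\max},k_0\}$ and $k_0<\kappa<k$. Use (4) with $q=\xi_*$. As $p\to-\infty$, its right side tends to $(2-R(\xi_*))(\kappa-k_0)>0$. Hence $k_*\le k$.

For the lower bound, Lemma 1 allows us to assume $k_0>H_{\max}$. On $\mathcal D_{k_0}=(-\infty,\xi_*)$, define

$$
c=\frac{H'+2(k_0+\sigma)}{k_0+H}.
$$

Differentiation gives

$$
H''=cH'+c'(H+k_0),\qquad (k_0+H)^2c'=H'\bigl[Z_{k_0}-2(k_0+\sigma)\bigr]\quad(\xi\ne\xi_0).
$$

On both sides of $\xi_0$ we have $Z_{k_0}'=R'(k_0+H)\le0$. By (12), the bracket vanishes at $-\infty$ and at $\xi_*$. It is therefore nonpositive where $H'>0$ and nonnegative where $H'<0$. Thus $c'\le0$.

For $K>-k_0$, it follows that $c'(H+k_0)\le c'(H-K)$. Lemma 6 gives $k_*\ge k_0$. ∎

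## V. Control Design

Any amplitude limit below $k_*$ excludes a second stable seizure oscillation for all periodic waveforms. No limit above $k_*$ does so, even for zero-mean pulse trains.

For the model in [3], $H''-2H'=-8b\rho^2$, so $k_*=\infty$. This agrees with the classical bound for cubic equations [6]. The next theorem shows that the property is lost under arbitrarily weak saturation. Both models below reduce to that of [3] at $\varepsilon=0$.

**Theorem 3 (Exact amplitude limits under saturation).** *Each of the following models satisfies Assumption 1.*

*(i) Saturating population. Let $h(\rho)=h_0\bigl(\rho/(1+\varepsilon\rho)\bigr)$ and $s\equiv1$, with $0<\varepsilon<1/(2a)$. Then*

$$
k_*=\max\Bigl\{\sigma+a^2b,\ \frac b{4\varepsilon^2}-\sigma-a^2b\Bigr\}.
$$

*(ii) Saturating stimulator. Let $h=h_0$ and $s=(1+\varepsilon\rho)^{-1/2}$, with $0<\varepsilon\le2/(3a)$. The equation*

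$$
b(v+1)^2(2v-1)(v^2-2v-1)=(2v+1)\bigl(\sigma\varepsilon^2+2ab\varepsilon(v^2-1)\bigr) \tag{13}
$$

*has exactly one root $v_*>1$, and*

$$
k_*=\max\Bigl\{H_{\max},\ -v_*\,h_0\Bigl(\frac{v_*^2-1}{\varepsilon}\Bigr)\Bigr\}.
$$

*As $\varepsilon\to0$, $k_*=\bigl(28+20\sqrt2+o(1)\bigr)\,b/\varepsilon^2$.*

*Proof.* We check the hypotheses of Theorem 2(ii), using $E=H'-2(H-\sigma)$.

(i) Let $r=\rho/(1+\varepsilon\rho)\in(0,1/\varepsilon)$. Then $dr/d\xi=2r(1-\varepsilon r)$ and $H=h_0(r)$. Both zeros of $h_0$ lie in $(0,2a)\subset(0,1/\varepsilon)$, so Assumption 1 holds. Moreover,

$$
R=2\Bigl[2-\varepsilon a-3\varepsilon r+\frac{a(1-\varepsilon a)}{r-a}\Bigr],\qquad E=2br^2\bigl[2\varepsilon(r-a)-1\bigr].
$$

Thus $R$ is strictly decreasing on each side of $r=a$ and equals $2$ at $r=0$. The function $E$ vanishes at $r=a+1/(2\varepsilon)<1/\varepsilon$. The formula follows from $h_0(r)=\sigma+a^2b-b(r-a)^2$.

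(ii) Let $Y=1+\varepsilon\rho$, $v=\sqrt Y$, $A=2ab/\varepsilon$ and $B=b/\varepsilon^2$. Then $H=v\,h_0(\rho)$, $dv/d\xi=(Y-1)/Y$, and

$$
H'=\frac{Y-1}{Y}P(Y),\qquad P(Y)=\sigma+A(3Y-1)-B(Y-1)(5Y-1).
$$

We have $P(0)<0$, $P(1/3)=\sigma+4B/9>0$ and $P(1)=\sigma+2A>0$. The roots of $P$ therefore satisfy $0<Y_1<1/3$ and $Y_0>1$, which gives Assumption 1. Logarithmic differentiation yields

$$
R=\frac{2L(Y)}{\sqrt Y}+\frac{2(Y-1)}{\sqrt Y\,(Y-Y_0)},\qquad L(Y)=\frac1Y+\frac{Y-1}{Y-Y_1}\ge1 .
$$

In particular, $R=2$ at $Y=1$. Since $Y-Y_1\ge Y(1-Y_1)$,

$$
L'\le\frac{Y_1}{(1-Y_1)Y^2}\le\frac{L}{2Y},
$$

so the first term of $R$ is nonincreasing. The second term equals $-2(v-1/v)/(Y_0-Y)$ on $(1,Y_0)$, and $(2/v)\bigl(1+(Y_0-1)/(Y-Y_0)\bigr)$ on $(Y_0,\infty)$. It is strictly decreasing on both intervals.

Direct expansion gives

$$
E=\frac{(v-1)^2}{v^2}\Bigl[B(v+1)^2(2v-1)(v^2-2v-1)-(2v+1)\bigl(\sigma+A(v^2-1)\bigr)\Bigr].
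$$

The bracket equals $-8B-3\sigma<0$ at $v=1$ and tends to $+\infty$. So (11) has a solution and is equivalent to (13). Theorem 2(ii) gives uniqueness and the formula for $k_*$.

At $\varepsilon=0$, equation (13) has a simple root at $1+\sqrt2$. By uniqueness, $v_*\to1+\sqrt2$ as $\varepsilon\to0$. Since $H_{\max}$ stays bounded, $\varepsilon^2k_*/b$ tends to the value of $v(v^2-1)^2$ at $1+\sqrt2$, which is $28+20\sqrt2$. ∎

## VI. Numerical Studies

We evaluate Theorem 3 for $a=b=1$ and $\sigma=-0.9$. These are the parameters of [3], where the pulses have magnitudes $5$ and $10$. The values below come from the formulas, not from simulation.

| Model | $\varepsilon$ | $k_*$ |
|---|---|---|
| No saturation | $0$ | $\infty$ |
| Saturating population | $0.10$ | $24.9$ |
| Saturating population | $0.20$ | $6.15$ |
| Saturating population | $0.25$ | $3.9$ |
| Saturating stimulator | $0.50$ | about $3.0\times10^2$ |

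With population saturation $\varepsilon=0.25$, suitably timed zero-mean pulses of amplitude $5$ create any number of seizure attractors. With $\varepsilon=0.10$, no periodic gain of amplitude at most $10$ creates a second one. The same guarantee holds for the saturating stimulator in the last row.

## VII. Conclusion

For analytic models with a unimodal normalized growth rate, the two-attractor description of pulsatile control has a sharp limit. Below the critical amplitude, every periodic gain has at most one stable seizure oscillation. Above it, zero-mean pulse trains approximate arbitrary monotone amplitude dynamics on compact parts of the sustainable range. The limit is infinite for the cubic–quintic model with linear feedback, and it is finite and explicit for the two saturating versions studied here. It remains open how the shortest period needed for $N$ attractors grows with $N$, and how many attractors a single biphasic pulse per period can create.
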